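\documentclass{ifacconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Dset}{\boldsymbol{\Delta}}
\newcommand{\pp}{\mathrm{pp}}
\newcommand{\gwc}{\gamma_{\mathrm{wc}}}
\newcommand{\gq}{\gamma_{\mathrm{quad}}}
\newcommand{\Dc}{\Delta^{\mathrm{c}}}
\newcommand{\Dr}{\Delta^{\mathrm{r}}}
\newcommand{\tDc}{\tilde\Delta^{\mathrm{c}}}
\newcommand{\tDr}{\tilde\Delta^{\mathrm{r}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newenvironment{proof}{\begin{pf}}{\,\hfill $\square$\end{pf}}

\begin{document}
\begin{frontmatter}

\title{Dimension-free approximation of the robust peak-to-peak gain for one output and one time-invariant uncertainty block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work gives a semidefinite program with guaranteed accuracy for the robust peak-to-peak gain under linear time-invariant unmodeled dynamics. We consider a stable discrete-time plant with a scalar performance output, one full uncertainty block of $\rho$-weighted $\mathcal H_\infty$-norm at most one, and weighted loop gain $\kappa<1$. Up to an exponentially small truncation error, the program overestimates the true gain by at most a factor $O(\min\{(1-\kappa)^{-1/2},(1-\rho)^{-1/2}\})$, with explicit constants. For fixed $\rho$, one factor thus holds for all such plants, whatever their order, dimensions, and stability margin. The program imposes $\rho$-hard integral quadratic constraints (IQCs) on the loop and on its transpose simultaneously. Up to the same truncation error, it is never worse than the existing IQC tests with the usual multipliers, whose conservatism is unbounded. The order of the factor is optimal up to a logarithm among all certificates that bound the output by a weighted disturbance energy. Under the exponential time hypothesis, no polynomial-time method achieves a constant factor for two blocks or for a Euclidean vector output.
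\end{abstract}

\end{frontmatter}

\section{Introduction}
This work asks how close convex analysis can come to the true robust peak-to-peak gain of a system with time-invariant unmodeled dynamics. This gain determines how much a constraint must be tightened to hold at all times despite persistent disturbances. The nominal problem goes back to \cite{Vidyasagar1986} and \cite{Dahleh1987}. \cite{Abedor1996} bounded the nominal gain by linear matrix inequalities (LMIs), a bound that can be arbitrarily conservative \citep{Venkatesh1995}. \cite{Schwenkel2022} extended the LMI approach to uncertainties described by $\rho$-hard integral quadratic constraints (IQCs) with a terminal cost, and showed that exploiting time invariance pays off. Their conditions are only sufficient, and their accuracy is assessed on an example by a local search for the worst case.

We answer the question for a scalar output and one full block of linear time-invariant (LTI) uncertainty whose $\rho$-weighted $\mathcal H_\infty$-norm is at most one. We assume that the plant is stable and that its weighted loop gain $\kappa$ is less than one. Let $\gwc$ be the true worst-case gain. For every horizon $N$ we construct a semidefinite program (SDP) whose value $\gamma_N$ satisfies
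\begin{align}\label{eq:main}
 \gwc\leq \gamma_N+\varepsilon_N\leq (1+c)\,\gwc+\varepsilon_N,
\end{align}
where $\varepsilon_N$ is explicit and decays exponentially in $N$, and
\begin{align}\label{eq:c}
 c=\min\Bigg\{\frac{12}{1-\kappa},\ \frac{46}{\sqrt{1-\kappa^2}},\ \frac{164}{\sqrt{1-\sqrt\rho}}\Bigg\}.
\end{align}
No dimension enters $c$. The first two terms are independent of the memory of the uncertainty, and the third is independent of the plant.

The usual multipliers for a full LTI block cannot deliver such a guarantee. Even for $\kappa=0$ and fixed $\rho$, they can lose a factor proportional to the square root of the block size. The remedy is to use the IQCs of the loop and those of the transposed loop in the same program.

\emph{Related work.} IQCs are due to \cite{Megretski1997}, their $\rho$-hard version to \cite{Lessard2016}, and terminal costs to \cite{Scherer2018}. The peak-to-peak test of \cite{Schwenkel2022} was refined and used for synthesis by \cite{Schwenkel2025a}, and carried over to continuous time by \cite{Koehler2025}. \cite{Schwenkel2025b} apply it in model predictive control, one scalar constraint at a time and with the uncertainty model studied here. None of these works bounds the conservatism. Exact tests are known for time-varying perturbations of bounded $\ell_\infty$-gain \citep{Khammash1991}, which is a different uncertainty class.

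The closest guarantees we know of are those of \cite{Juditsky2021}, who build on \cite{BenTal2002}. They cover finite-horizon peak-to-peak gains and matrices with affine box uncertainty, with factors that in general grow with the problem size. They do not treat dynamic uncertainty in a feedback loop.

Several of our ingredients are borrowed. \cite{Feron1997} applied IQCs to impulse responses in robust $\mathcal H_2$ analysis. Imposing a matrix constraint together with its transpose is known from quadratic optimization \citep{Anstreicher2000}. \cite{Naor2014} showed that this yields constant-factor algorithms through the noncommutative Grothendieck inequality of \cite{Pisier1978} and \cite{Haagerup1985}. That inequality concerns all contractions, whereas our uncertainties are causal, time-invariant, and enter through feedback. Overcoming these differences without a loss in the dimension or the horizon is the technical contribution of this work. For scalar analytic functions there is a Grothendieck theorem due to \cite{Bourgain1984}. We do not use it, and exploit the fading memory instead.

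\emph{Outline.} Section~\ref{sec:setup} states the problem. Section~\ref{sec:ana} derives the SDP. Section~\ref{sec:acc} proves the accuracy guarantee (Theorem~\ref{thm:main}) and compares the SDP with existing tests. Section~\ref{sec:lim} shows that the order of $c$ and the restriction to one block and one output are essentially unavoidable. Section~\ref{sec:exmp} gives two examples on which the existing tests lose unbounded factors.

\emph{Notation.} We write $\|\cdot\|$ for the Euclidean and the spectral norm, $A^*$ for the conjugate transpose, and $\D$ for the open unit disc. Statements on the unit circle hold almost everywhere. We fix $\rho\in(0,1)$ and set $r=\sqrt\rho$. An LTI system $H$ with real impulse response $(H_k)$ is identified with the series
\begin{align*}
 H(\zeta)=\textstyle\sum_k H_k\,(\zeta/r)^k ,
\end{align*}
so that $\zeta/r$ is the unit delay. For causal $H$ let $\|H\|_\rho=\sup_{\zeta\in\D}\|H(\zeta)\|$, and let $\Hs$ be the set of causal systems, of any size, for which this norm is finite. For a system with one output we write $\|H\|_\pp=\sum_k\|H_k\|$. This is the gain induced by the peak norm $\sup_t\|w_t\|$.

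\section{Setup}\label{sec:setup}
Let $G$ be a causal finite-dimensional LTI plant, initially at rest, in feedback with an uncertainty $\Delta$:
\begin{align}\label{eq:sys}
 q=Fp+G^{qw}w,\quad z=G^{zp}p+G^{zw}w,\quad p=\Delta q .
\end{align}
The dimensions $n_p$, $n_q$, $n_w$ of $p$, $q$, $w$ are arbitrary. The uncertainty belongs to
\begin{align*}
 \Dset=\{\Delta\in\Hs \text{ of size } n_p\times n_q \mid \|\Delta\|_\rho\leq1\}.
\end{align*}
Equivalently, $\Delta$ is causal, LTI, and satisfies the $\rho$-hard IQC
\begin{align}\label{eq:iqc}
 \textstyle\sum_{k=0}^t\rho^{t-k}\big(\|q_k\|^2-\|p_k\|^2\big)\geq0\quad\text{for all } t\geq0 .
\end{align}
Frequency weights can be absorbed in $G$.

\begin{assum}\label{ass}
The plant $G$ is exponentially stable, the output $z$ is scalar, and $\kappa:=\|F\|_\rho<1$.
\end{assum}

The last condition is the small-gain condition for the decay rate $r$. Assumption~\ref{ass} is in force throughout Sections~\ref{sec:setup}--\ref{sec:acc}. The closed loop is $\Delta\star G=T(P_\Delta)$, where
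\begin{align*}
 P_\Delta=\Delta(I-F\Delta)^{-1},\qquad T(P)=G^{zw}+G^{zp}PG^{qw}.
\end{align*}
The worst-case gain and the spread caused by the uncertainty are
\begin{align*}
 \gwc&=\sup_{\Delta\in\Dset}\|\Delta\star G\|_\pp,\\
 \delta&=\tfrac12\sup_{\Delta,\Delta'\in\Dset}\|\Delta\star G-\Delta'\star G\|_\pp\ \leq\ \gwc .
\end{align*}

\begin{rem}
A plant with $n_z$ outputs can be treated row by row. Then \eqref{eq:main} carries over to the maximum norm on $z$, which is the relevant norm for polytopic constraints. For the Euclidean norm this costs another factor $\sqrt{n_z}$.
\end{rem}

\section{Robust analysis}\label{sec:ana}
In this section, we derive the upper bound. Let $L$ be the smallest positive integer with $r^L\leq\frac12$, so that $r^{1-L}<2$. Fix $N\geq1$ and put $n=N+L$. For a causal system $H$, let $\T(H)$ be the lower triangular block Toeplitz matrix with blocks $r^{t-s}H_{s-t}$, $0\leq t\leq s<n$. The map $\T$ is linear and multiplicative, and $\|\T(H)\|\leq\|H\|_\rho$. Define
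\begin{align*}
 S_1(P)&=\T(I+FP)^\top\T(I+FP)-\T(P)^\top\T(P),\\
 S_2(P)&=\T(I+PF)\T(I+PF)^\top-\T(P)\T(P)^\top .
\end{align*}
Since $P_\Delta=\Delta(I+FP_\Delta)=(I+P_\Delta F)\Delta$, we have
\begin{align}\label{eq:twosided}
 S_1(P_\Delta)\succeq0,\quad S_2(P_\Delta)\succeq0\quad\text{for all }\Delta\in\Dset .
\end{align}
The first inequality is the IQC \eqref{eq:iqc} at time $n-1$ for all test signals injected at $q$. The second is the same IQC for the transposed loop. The two are equivalent for any single $P$, but their semidefinite relaxations are not.

Let $\xi$ be the vector with first entry $1$, followed by the entries of $P_0,\dots,P_{n-1}$. Define matrices $C_k$ for $0\leq k<N$, and a symmetric matrix $\Pi(M_1,M_2)$ that is linear in the symmetric multipliers $M_1$, $M_2$, by
\begin{align*}
 C_k\xi&=(T(P)_k)^\top,\\
 \xi^\top\Pi(M_1,M_2)\xi&=\tr(M_1S_1(P))+\tr(M_2S_2(P)).
\end{align*}
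Let $C$ stack $C_0,\dots,C_{N-1}$ and let $e_1$ be the first unit vector. The truncation error is $\varepsilon_N=\sum_{k\geq N}\tau_k$, where
\begin{align*}
 \tau_k=\|G^{zw}_k\|+\frac1{1-\kappa}\sum_{i+j+l=k}\|G^{zp}_i\|\,r^j\,\|G^{qw}_l\| .
\end{align*}

\begin{thm}\label{thm:ana}
Let Assumption~\ref{ass} hold. Assume that there are $M_1,M_2\succeq0$ and $\mu_0,\dots,\mu_{N-1}>0$ with $\sum_k\mu_k\leq\gamma$ and
\begin{align}\label{eq:lmi}
 \begin{bmatrix}\Pi(M_1,M_2)-\gamma e_1e_1^\top & C^\top\\ C&-\diag(\mu)\otimes I_{n_w}\end{bmatrix}\preceq0 .
\end{align}
Then $\gwc\leq\gamma+\varepsilon_N$.
\end{thm}
\begin{proof}
Let $\Delta\in\Dset$ and $T=T(P_\Delta)$. The Schur complement of \eqref{eq:lmi} and \eqref{eq:twosided} give $\sum_{k<N}\|T_k\|^2/\mu_k\leq\gamma$. The Cauchy--Schwarz inequality yields $\sum_{k<N}\|T_k\|\leq\gamma$. Further, $\|P_\Delta\|_\rho\leq1/(1-\kappa)$ implies $\|(P_\Delta)_j\|\leq r^j/(1-\kappa)$. Hence $\|T_k\|\leq\tau_k$ for all $k$, which bounds the remaining terms.
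\end{proof}

\begin{rem}\label{rem:sdp}
We denote by $\gamma_N$ the infimum of $\gamma$ under the conditions of Theorem~\ref{thm:ana}. This is a single SDP, with no line search. The LMI \eqref{eq:lmi} has $1+nn_pn_q+Nn_w$ rows, the multipliers have $nn_q$ and $nn_p$ rows, and $L\leq1+2/(1-\rho)$. The error $\varepsilon_N$ decays at every rate larger than both $r$ and the spectral radius of the plant.
\end{rem}

\section{Accuracy for time-invariant uncertainties}\label{sec:acc}
In this section, we prove the second inequality in \eqref{eq:main}. We first show that the set of all $P_\Delta$ is convex. Duality then bounds $\gamma_N$ by the gain of a true closed loop plus a fluctuation term. To control this term, we inscribe a suitably shaped ball in the convex set and apply Grothendieck's inequality on that ball.

The following definitions are pointwise in $\zeta$. Let
\begin{gather*}
 D_p=(I-F^*F)^{1/2},\qquad D_q=(I-FF^*)^{1/2},\\
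 Z(P)=D_pPD_q-F^* .
\end{gather*}
Expanding with $FD_p=D_qF$ gives, for $Z=Z(P)$,
\begin{align}\label{eq:Z}
\begin{split}
 I-Z^*Z&=D_q\big[(I+FP)^*(I+FP)-P^*P\big]D_q,\\
 I-ZZ^*&=D_p\big[(I+PF)(I+PF)^*-PP^*\big]D_p .
\end{split}
\end{align}
For a matrix $Y$ with $\|Y\|\leq1$, put $Z_Y=Z(Y(I-FY)^{-1})$ and
\begin{align*}
 \Sigma_1(Y)&=(I-FY)^{-*}(I-Y^*Y)(I-FY)^{-1},\\
 \Sigma_2(Y)&=(I-YF)^{-1}(I-YY^*)(I-YF)^{-*}.
\end{align*}
For $P=Y(I-FY)^{-1}$, these are the brackets in \eqref{eq:Z}. Thus
\begin{align}\label{eq:ZY}
\begin{split}
 I-Z_Y^*Z_Y&=D_q\Sigma_1(Y)D_q\succeq0,\\
 I-Z_YZ_Y^*&=D_p\Sigma_2(Y)D_p\succeq0 .
\end{split}
\end{align}
The map $Y\mapsto Z_Y$ is the classical M\"obius map of the matrix ball.

\begin{lem}\label{lem:convex}
A system $P\in\Hs$ equals $P_\Delta$ for some $\Delta\in\Dset$ if and only if $\|Z(P)\|\leq1$ on the unit circle.
\end{lem}
\begin{proof}
Necessity follows from \eqref{eq:ZY}. Conversely, $Z$ is affine and $\|Z(0)\|\leq\kappa$, so $\|Z(sP)\|\leq1$ for all $s\in[0,1]$. By \eqref{eq:Z}, we have $\|sPv\|\leq\|(I+sFP)v\|$ on the circle for all vectors $v$, and therefore $\|v\|\leq(1+\kappa)\|(I+sFP)v\|$. So whenever $I+sFP$ is invertible in $\Hs$, its inverse has norm at most $1+\kappa$. Starting from $s=0$, the Neumann series extends invertibility in steps of fixed length up to $s=1$. Then $\Delta=P(I+FP)^{-1}$ lies in $\Dset$ and satisfies $P_\Delta=P$.
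\end{proof}

The next lemma uses the tangential Carath\'eodory--Fej\'er theorem \citep{Foias1990}, known in control from model validation \citep{Poolla1994}. It states that if causal matrix-valued systems $Q$, $R$ satisfy $\T(Q)^\top\T(Q)\preceq\T(R)^\top\T(R)$, then $\T(Q)=\T(H)\T(R)$ for some $H$ with $\|H\|_\rho\leq1$. Taking real parts of its coefficients makes $H$ real.

\begin{lem}\label{lem:dual}
There are $\Dc,\Dr\in\Dset$ and $\hat P^j,\check P^j\in\Hs$, $j=0,\dots,d$, with $\T(\hat P^j)=\T(\check P^j)$, $\hat P^0=P_{\Dc}$, $\check P^0=P_{\Dr}$, such that
\begin{align}\label{eq:fluct}
\begin{split}
 \textstyle\sum_{j\geq1}(\hat P^j)^*D_p^2\hat P^j&\preceq\Sigma_1(\Dc),\\
 \textstyle\sum_{j\geq1}\check P^jD_q^2(\check P^j)^*&\preceq\Sigma_2(\Dr)
\end{split}
\end{align}
hold on $\D$ and on the unit circle, and
\begin{align}\label{eq:dual}
 \gamma_N\leq\sum_{k<N}\Big(\|T(\hat P^0)_k\|^2+\sum_{j\geq1}\|(G^{zp}\hat P^jG^{qw})_k\|^2\Big)^{1/2}.
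\end{align}
\end{lem}
\begin{proof}
Write $S_i(P)=\mathcal S_i(\xi\xi^\top)$ with linear maps $\mathcal S_i$, and let
\begin{align*}
 \Omega=\{\Xi\succeq0\mid \Xi_{11}=1,\ \mathcal S_1(\Xi)\succeq0,\ \mathcal S_2(\Xi)\succeq0\}.
\end{align*}
Every $\Xi\in\Omega$ is a sum $\sum_{j=0}^d\xi^j(\xi^j)^\top$, where $\xi^0$ has first entry $1$ and the other $\xi^j$ have first entry $0$. The remaining entries of $\xi^j$ define a system $P^j$ with finite impulse response. Let $\mathbf P$ stack $P^0,\dots,P^d$ in a column, let $E$ stack $I,0,\dots,0$, and let $\mathbf F=I_{d+1}\otimes F$. Then $\mathcal S_1(\Xi)\succeq0$ reads
\begin{align}\label{eq:stack}
 \T(\mathbf P)^\top\T(\mathbf P)\preceq\T(E+\mathbf{FP})^\top\T(E+\mathbf{FP}).
\end{align}
Taking traces bounds the Frobenius norm of $\T(\mathbf P)$ by $\sqrt{nn_q}/(1-\kappa)$. Thus the convex set $\Omega$ is compact. The point $\diag(1,\eta I)$ is strictly feasible for small $\eta>0$.

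Let $f_\eta(\Xi)=\sum_{k<N}(\tr(C_k\Xi C_k^\top)+\eta)^{1/2}$. For $\eta>0$, let $\mu_k$ be the $k$th summand at a maximizer of $f_\eta$ on $\Omega$. First-order optimality gives
\begin{align*}
 \textstyle\sum_k\tr(C_k\Xi C_k^\top)/\mu_k\leq\sum_k\mu_k\quad\text{for all }\Xi\in\Omega .
\end{align*}
By strong SDP duality and a Schur complement, \eqref{eq:lmi} holds with $\gamma=\sum_k\mu_k$ and some $M_1,M_2\succeq0$. Letting $\eta\to0$ shows $\gamma_N\leq\max_\Omega f_0$. From now on, let $\Xi$ maximize $f_0$. This gives \eqref{eq:dual} with $P^j$ in place of $\hat P^j$.

By \eqref{eq:stack}, there is $\hat\Delta$ with $\|\hat\Delta\|_\rho\leq1$ and $\T(\mathbf P)=\T(\hat\Delta)\T(E+\mathbf{FP})$. This equation determines $\T(\mathbf P)$ uniquely because $\kappa<1$. Hence the blocks $\hat P^j$ of $\hat{\mathbf P}=\hat\Delta(I-\mathbf F\hat\Delta)^{-1}E$ satisfy $\T(\hat P^j)=\T(P^j)$, which proves \eqref{eq:dual}. From $\hat{\mathbf P}=\hat\Delta(E+\mathbf F\hat{\mathbf P})$ we obtain pointwise
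\begin{align*}
 \sum_{j\geq1}(\hat P^j)^*D_p^2\hat P^j\preceq(I+F\hat P^0)^*(I+F\hat P^0)-(\hat P^0)^*\hat P^0 .
\end{align*}
By \eqref{eq:Z} and Lemma~\ref{lem:convex}, $\hat P^0=P_{\Dc}$ for some $\Dc\in\Dset$, and the right-hand side equals $\Sigma_1(\Dc)$. The transposed argument, applied to $\mathcal S_2(\Xi)\succeq0$, gives $\check\Delta$ with $\|\check\Delta\|_\rho\leq1$ such that
\begin{align}\label{eq:row}
 [\,\check P^0\ \cdots\ \check P^d\,]=[\,I\ 0\ \cdots\ 0\,]\,\check\Delta(I-\mathbf F\check\Delta)^{-1}
\end{align}
has the remaining properties.
\end{proof}

To construct the ball we need two classical facts. First, a bounded, uniformly positive definite function on the unit circle with real Fourier coefficients factors as $V^*V$ with $V,V^{-1}\in\Hs$, and likewise as $UU^*$ \citep{Wiener1957}. Second, let $Y(\lambda)$ be a matrix function that is analytic and contractive on $\D$. Its unitary realization \citep{Agler2002} gives
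\begin{align}\label{eq:real}
 I-Y(\lambda)^*Y(\lambda)=(1-|\lambda|^2)H(\lambda)^*H(\lambda),
\end{align}
where $H(\lambda)=(I-\lambda K)^{-1}H(0)$ for a Hilbert space contraction $K$.

\begin{lem}\label{lem:ball}
Let $\Dc,\Dr\in\Dset$, and let $(\theta,\alpha,\beta)$ be any of
\begin{align}\label{eq:triples}
 (1,\,1-\kappa,\,1-\kappa),\quad\big(1,\tfrac14,\tfrac{1-\kappa^2}4\big),\quad\big(\sqrt r,\tfrac1{16},\tfrac{1-r}4\big).
\end{align}
Then there are $U$, $V$, invertible in $\Hs$, such that
\begin{align}\label{eq:ball}
 \|G^{zp}UWVG^{qw}\|_\pp\leq\delta\quad\text{for all }W\in\Dset,
\end{align}
and such that on the circle $|\zeta|=\theta$
\begin{align}\label{eq:shape}
\begin{aligned}
 V^*V&\succeq\alpha\Sigma_1(\Dc),\quad & V^*V&\succeq\beta D_q^{-2},\\
 UU^*&\succeq\alpha\Sigma_2(\Dr), & UU^*&\succeq\beta D_p^{-2}.
\end{aligned}
\end{align}
\end{lem}
\begin{proof}
For \eqref{eq:ball} it suffices to find $P^\circ\in\Hs$ such that $\|Z(P^\circ+UWV)\|\leq1$ on the unit circle for all $W\in\Dset$. Indeed, by Lemma~\ref{lem:convex}, $T(P^\circ\pm UWV)$ are then closed loops, and their difference is $2G^{zp}UWVG^{qw}$.

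\emph{First triple.} Take $P^\circ=0$, and let $U$ and $V$ be $(1+\kappa)^{-1/2}$ times the identity. If $\|P\|\leq1/(1+\kappa)$, then $\|(I+FP)v\|\geq\|v\|/(1+\kappa)\geq\|Pv\|$, so $\|Z(P)\|\leq1$. By \eqref{eq:ZY}, $\Sigma_1\preceq D_q^{-2}\preceq I/(1-\kappa^2)$, and similarly for $\Sigma_2$. This gives \eqref{eq:shape}.

\emph{Construction for the other triples.} Let $\Delta^\circ=0$ for the second triple and $\Delta^\circ=F(0)^\top$ for the third. Put $\tDc(\zeta)=\Dc(\theta\zeta)$ and $\tDr(\zeta)=\Dr(\theta\zeta)$. Since $\|\Delta^\circ\|\leq\kappa$, there are spectral factors with
\begin{align*}
 V^*V&=\tfrac14\big(\Sigma_1(\tDc)+\Sigma_1(\Delta^\circ)\big),\\
 UU^*&=\tfrac14\big(\Sigma_2(\tDr)+\Sigma_2(\Delta^\circ)\big)
\end{align*}
on the unit circle. Let $P^\circ=\frac14(P_{\tDc}+P_{\Delta^\circ}+P_{\tDr}+P_{\Delta^\circ})$.

The matrix $\mathcal L(Z)=\left[\begin{smallmatrix}I&Z\\Z^*&I\end{smallmatrix}\right]$ is affine in $Z$, and $\mathcal L(Z)\succeq0$ if and only if $\|Z\|\leq1$. It dominates both $\diag(0,I-Z^*Z)$ and $\diag(I-ZZ^*,0)$. Apply the former bound to the first two terms of $P^\circ$ and the latter to the last two. With \eqref{eq:ZY}, this gives $\mathcal L(Z(P^\circ))\succeq\Gamma\Gamma^*$, where $\Gamma=\diag(D_pU,D_qV^*)$. Hence, for $W\in\Dset$,
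\begin{align*}
 \mathcal L(Z(P^\circ+UWV))&=\mathcal L(Z(P^\circ))+\Gamma(\mathcal L(W)-I)\Gamma^*\\
 &\succeq\Gamma\mathcal L(W)\Gamma^*\succeq0 ,
\end{align*}
which proves \eqref{eq:ball}. For the second triple, \eqref{eq:shape} follows from $\Sigma_i(0)=I$ and $D_p^2,D_q^2\succeq(1-\kappa^2)I$.

\emph{Proof of \eqref{eq:shape} for the third triple.} We treat $V$; the bounds on $U$ follow by transposition. Apply \eqref{eq:real} to $\Dc$ and define the bounded analytic function
\begin{align*}
 \Theta=\frac12\begin{bmatrix}\sqrt{1-\theta^2}\,H(\theta\zeta)(I-F\tDc)^{-1}\\ (I-(\Delta^\circ)^\top\Delta^\circ)^{1/2}(I-F\Delta^\circ)^{-1}\end{bmatrix}.
\end{align*}
On the unit circle, $\Theta^*\Theta=V^*V$. By the maximum principle, $\Theta V^{-1}$ is contractive on $\D$. For $|\zeta|=\theta$, this means
\begin{align}\label{eq:interior}
 V^*V\succeq\frac{\Sigma_1(\tDc)}{4(1+\theta^2)}+\frac{\Sigma_1(\Delta^\circ)}4 .
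\end{align}

Fix such a $\zeta$, and freeze $F=F(\zeta)$ in the map $Y\mapsto Z_Y$. The function $\lambda\mapsto Z_{\Dc(\lambda)}$ is analytic and contractive. The function $H$ in its representation \eqref{eq:real} satisfies
\begin{align*}
 H(\zeta)=\big(I+(1-\theta)\zeta(I-\zeta K)^{-1}K\big)H(\theta\zeta),
\end{align*}
and the first factor has norm at most $1+\theta\leq2$. Comparing \eqref{eq:real} at $\lambda=\zeta$ and $\lambda=\theta\zeta$ and using \eqref{eq:ZY}, we obtain
\begin{align*}
 \Sigma_1(\Dc)\preceq\frac4{1+\theta^2}\,\Sigma_1(\tDc).
\end{align*}
With \eqref{eq:interior}, this is the bound with $\alpha=\frac1{16}$.

The function $\lambda\mapsto Z_{F(\lambda)^\top}$ is also analytic and contractive. It vanishes at $\lambda=\bar\zeta$, because $F(\bar\zeta)^\top=F(\zeta)^*$ and $Z_{F^*}=D_pF^*D_q^{-1}-F^*=0$. The Schwarz lemma, evaluated at $\lambda=0$, gives $\|Z_{\Delta^\circ}\|\leq\theta$. By \eqref{eq:ZY}, $\Sigma_1(\Delta^\circ)\succeq(1-r)D_q^{-2}$. With \eqref{eq:interior}, this is the bound with $\beta=\frac{1-r}4$.
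\end{proof}

Call a finite family of real matrices $\Phi^j$ \emph{$\vartheta$-bounded} if
\begin{align*}
 \textstyle\sum_j(\Phi^j)^\top\Phi^j\preceq\vartheta^2I\quad\text{and}\quad\sum_j\Phi^j(\Phi^j)^\top\preceq\vartheta^2I .
\end{align*}
The real noncommutative Grothendieck inequality\footnote{See \citet[eq.~(13), Remark~2, and Section~3]{Naor2014}. There the matrices are square and both sums equal $I$. To reduce to this case, pad with zeros and let $R_1=I-\sum\Phi^j(\Phi^j)^\top$ and $R_2=I-\sum(\Phi^j)^\top\Phi^j$. If their common trace $s$ is positive, append all matrices $s^{-1/2}R_1^{1/2}e_ie_l^\top R_2^{1/2}$, paired with zero. Then do the same for the other family.} states the following. If a bilinear form on two spaces of real matrices satisfies $|\mathcal B(\Phi,\Upsilon)|\leq\|\Phi\|\|\Upsilon\|$, then
\begin{align}\label{eq:ncgi}
 \textstyle\sum_j\mathcal B(\Phi^j,\Upsilon^j)\leq2\sqrt2
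\end{align}
for all $1$-bounded families $(\Phi^j)$ and $(\Upsilon^j)$. The hypothesis involves matrices $\Phi$ that are neither Toeplitz nor triangular. We convert such a matrix into a sum of shifted causal LTI systems. Shifts do not change $\|\cdot\|_\pp$, and the weight $\rho$ makes the sum converge.

\begin{lem}\label{lem:round}
Let $a$, $b$ be causal systems with summable impulse responses such that $a$ has one output and $\|aWb\|_\pp\leq\delta$ for all $W\in\Dset$. Let $\theta\in\{1,\sqrt r\}$, and let $W^j\in\Hs$ be such that the matrices $\Phi^j=\T(W^j(\theta\,\cdot))$ are $\vartheta$-bounded. Then
\begin{align}\label{eq:round}
 \sum_{k<N}\Big(\sum_j\|(aW^jb)_k\|^2\Big)^{1/2}\leq2\sqrt2\,\omega\vartheta\delta ,
\end{align}
where $\omega=4$ for $\theta=1$ and $\omega=3(1+\sqrt2)$ for $\theta=\sqrt r$.
\end{lem}
\begin{proof}
Let $\Phi$ be any real matrix with $n_p\times n_q$ blocks $\Phi_{st}$, $0\leq s,t<n$, and set $\Phi_{st}=0$ for $s\geq n$. Define the possibly noncausal LTI system
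\begin{align*}
 \mathcal A(\Phi)=\frac1L\sum_{s\geq0}\sum_{t=0}^{L-1}\Phi_{st}\,(\zeta/\theta)^{s-t}.
\end{align*}
Splitting the block rows into groups of $L$ gives
\begin{align*}
 \mathcal A(\Phi)&=\sum_{l\geq0}(\zeta/\theta)^{lL-L+1}Q^l,\\
 Q^l&=\frac1L\sum_{s,t=0}^{L-1}(\zeta/\theta)^s\,\Phi_{lL+s,\,t}\,(\zeta/\theta)^{L-1-t}.
\end{align*}
Each $Q^l$ is causal. It is a submatrix of $\Phi/L$, multiplied by a block row and a block column of powers of $\zeta/\theta$. Hence $\|Q^l\|_\rho\leq h\|\Phi\|$ with $h=\frac1L\sum_{s=0}^{L-1}\theta^{-2s}$. For every integer $m$, multiplication by $\zeta^m$ shifts an impulse response and scales it by $r^m$. Therefore
\begin{align}\label{eq:window}
 \|a\mathcal A(\Phi)b\|_\pp\leq h\,\frac{(r/\theta)^{1-L}}{1-(r/\theta)^L}\,\delta\|\Phi\|\leq\omega\delta\|\Phi\| .
\end{align}
In the last step, for $\theta=1$ we have $h=1$ and the fraction is at most $4$. For $\theta=\sqrt r$, convexity gives $h\leq(1+r^{1-L})/2\leq\frac32$, and the fraction is at most $2(1+\sqrt2)$.

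For $\Upsilon\in\R^{Nn_w\times N}$ with diagonal blocks $\Upsilon_{kk}\in\R^{n_w}$, let
\begin{align*}
 \mathcal B(\Phi,\Upsilon)=\textstyle\sum_{k=0}^{N-1}(a\mathcal A(\Phi)b)_k\Upsilon_{kk}.
\end{align*}
By \eqref{eq:window}, $|\mathcal B(\Phi,\Upsilon)|\leq\omega\delta\|\Phi\|\|\Upsilon\|$. Since $n=N+L$, the system $\mathcal A(\Phi^j)$ is causal and has the same first $N$ coefficients as $W^j$. So $(a\mathcal A(\Phi^j)b)_k=(aW^jb)_k$ for $0\leq k<N$.

Let $v_k$ be the $k$th summand in \eqref{eq:round}. Let $\Upsilon^j$ be block diagonal with $\Upsilon^j_{kk}=(aW^jb)_k^\top/v_k$, or zero if $v_k=0$. This family is $1$-bounded, and $\sum_j\mathcal B(\Phi^j,\Upsilon^j)=\sum_kv_k$. Now \eqref{eq:ncgi} gives the claim.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold and let $c$ be given by \eqref{eq:c}. Then, for every $N\geq1$,
\begin{align*}
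 \gwc-\varepsilon_N\ \leq\ \gamma_N\ \leq\ \gwc+c\,\delta\ \leq\ (1+c)\,\gwc .
\end{align*}
\end{thm}
\begin{proof}
The first inequality is Theorem~\ref{thm:ana}. For the second, take the systems of Lemma~\ref{lem:dual}, one of the triples \eqref{eq:triples}, and $U$, $V$ from Lemma~\ref{lem:ball}. For $j\geq1$, set $\hat W^j=U^{-1}\hat P^jV^{-1}$ and $\check W^j=U^{-1}\check P^jV^{-1}$. On $|\zeta|=\theta$, \eqref{eq:shape} and \eqref{eq:fluct} give
\begin{align*}
 \sum_j(\hat W^j)^*\hat W^j&\preceq\frac1\beta V^{-*}\sum_j(\hat P^j)^*D_p^2\hat P^j\,V^{-1}\\
 &\preceq\frac1\beta V^{-*}\Sigma_1(\Dc)V^{-1}\preceq\frac1{\alpha\beta}I .
\end{align*}
In the same way, $\sum_j\check W^j(\check W^j)^*\preceq I/(\alpha\beta)$.

Thus the column of the systems $\hat W^j(\theta\,\cdot)$ and the row of the systems $\check W^j(\theta\,\cdot)$ both have $\|\cdot\|_\rho$-norm at most $\vartheta=(\alpha\beta)^{-1/2}$. Since $U^{-1}$ and $V^{-1}$ are causal, $\T(\hat W^j(\theta\,\cdot))=\T(\check W^j(\theta\,\cdot))$. These matrices are therefore $\vartheta$-bounded. By \eqref{eq:ball}, Lemma~\ref{lem:round} applies with $a=G^{zp}U$ and $b=VG^{qw}$, and $a\hat W^jb=G^{zp}\hat P^jG^{qw}$. Hence \eqref{eq:dual} yields
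\begin{align*}
 \gamma_N\leq\|\Dc\star G\|_\pp+\frac{2\sqrt2\,\omega}{\sqrt{\alpha\beta}}\,\delta .
\end{align*}
The first term is at most $\gwc$. For the three triples, the coefficient of $\delta$ equals
\begin{align*}
 \frac{8\sqrt2}{1-\kappa},\qquad\frac{32\sqrt2}{\sqrt{1-\kappa^2}},\qquad\frac{48(2+\sqrt2)}{\sqrt{1-r}},
\end{align*}
and these numbers are bounded by the three terms in \eqref{eq:c}.
\end{proof}

The error in Theorem~\ref{thm:main} is proportional to the spread $\delta$ rather than to the whole gain. In particular, $\gamma_N\to\gwc$ as $N\to\infty$ if the uncertainty does not affect the output.

\begin{rem}
The guarantee carries over to robust estimator design. Let $G^{zp}$ and $G^{zw}$ depend affinely on a vector $\eta$, such as the coefficients of an estimator with finite impulse response, while $F$ and $G^{qw}$ are fixed. Then \eqref{eq:lmi} is an LMI in $\eta$ as well, and $\varepsilon_N$ is convex in $\eta$. Minimizing $\gamma+\varepsilon_N(\eta)$ is thus a convex program. Its value is at most $(1+c)\gwc(\eta')+\varepsilon_N(\eta')$ for every competing design $\eta'$.
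\end{rem}

Finally, we compare $\gamma_N$ with the existing tests. A $\rho'$-hard IQC with a terminal cost is an inequality
\begin{align}\label{eq:terminal}
 \textstyle\sum_{k=0}^t(\rho')^{t-k}s_k^\top Ms_k+\psi_{t+1}^\top X\psi_{t+1}\geq0 ,
\end{align}
where $s$ and $\psi$ are the output and the state of a filter driven by $(q,p)$.

\begin{defn}\label{defn:size}
The IQC \eqref{eq:terminal} is \emph{size-independent} if the following holds for all $m\geq1$ and $t\geq0$. Whenever an LTI system of $\|\cdot\|_\rho$-norm at most one maps $(q^1,\dots,q^m)$ to $(p^1,\dots,p^m)$, the left-hand sides of \eqref{eq:terminal} for the $m$ pairs $(q^i,p^i)$ have a nonnegative sum.
\end{defn}

The IQC \eqref{eq:iqc} is size-independent. So are the usual dynamic scalings for a full block and their terminal costs \citep{Megretski1997,Scherer2022}. They apply the same filter to every channel, under conditions that do not involve the number of channels.

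\begin{thm}\label{thm:dom}
Let Assumption~\ref{ass} hold. Suppose that the peak-to-peak test of \cite{Schwenkel2022} or of \cite{Schwenkel2025a} certifies a bound $\gamma$ with size-independent IQCs. Then $\gamma_N\leq\gamma$ for all $N$.
\end{thm}
\begin{proof}
The LMIs of both tests remain valid if all matrices are replaced by $m$ block diagonal copies. By Definition~\ref{defn:size}, $\gamma$ therefore bounds the Euclidean peak-to-peak gain of $m$ copies of $G$ in feedback with any LTI system of $\|\cdot\|_\rho$-norm at most one. Choose $m=d+1$ and the system $\check\Delta$ from \eqref{eq:row}. The transfer function to the first output is
\begin{align*}
 [\,T(\check P^0)\quad G^{zp}\check P^1G^{qw}\quad\cdots\quad G^{zp}\check P^dG^{qw}\,].
\end{align*}
Its gain is at least the right-hand side of \eqref{eq:dual}.
\end{proof}

\section{Limits of robust analysis}\label{sec:lim}
In this section, we show that the growth of $c$ is not specific to our program, and that the scope of Theorem~\ref{thm:main} cannot be enlarged much.

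Let $\gq$ be the infimum of all $\gamma$ for which there are weights $\mu_k\geq0$ with $\sum_{k\geq0}\mu_k\leq\gamma$ and
\begin{align}\label{eq:quad}
 z_t^2\leq\gamma\textstyle\sum_{k=0}^t\mu_k\|w_{t-k}\|^2
\end{align}
for all $t$, all $w$, and all $\Delta\in\Dset$. Whichever IQCs are used, the proofs of \cite{Schwenkel2022,Schwenkel2025a} establish \eqref{eq:quad} with weights that decrease geometrically for $k\geq1$. The proof of Theorem~\ref{thm:ana} gives \eqref{eq:quad} for $\gamma+\varepsilon_N$, with $\mu_k=\tau_k$ for $k\geq N$. Thus $\gq$ is a lower limit for all these tests.

\begin{thm}\label{thm:sharp}
Let $J\geq2$ be an integer and $\epsilon=1/(2J(1+\ln J))$. There is a plant with scalar signals that satisfies Assumption~\ref{ass} with $\kappa=\sqrt\rho=1-\epsilon$ and
\begin{align*}
 \frac{\gq}{\gwc}\geq\frac{\sqrt J}{32}\geq\frac1{46\sqrt{\epsilon\ln(1/\epsilon)}} .
\end{align*}
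\end{thm}
\begin{proof}
Let $\sigma=\zeta/r$ be the unit delay, and note that $\kappa\zeta=\rho\sigma$ and $\rho>\frac12$. For $j=1,\dots,J$, define
\begin{align*}
 \phi_j=\frac{(2j-1)\pi}{2J},\qquad h^j=\sum_{k\geq0}\cos(k\phi_j)\,(\rho\sigma)^k .
\end{align*}
Let $F=G^{zp}=\kappa\zeta$ and $G^{qw}=G^{zw}=g:=\sum_j\sigma^{jm}h^j$, where $m$ is a large integer. Then $\Delta\star G=g/(1-\kappa\zeta\Delta)$.

\emph{Upper bound on $\gwc$.} The function $1/(1-\kappa\zeta\Delta)$ has real part at least $\frac12$ and equals $1$ at the origin. By the Herglotz theorem, it is an average of functions $1/(1-y\sigma)$ with $|y|=r$. Each $h^j$ is the mean of $1/(1-x\sigma)$ over $x=\rho e^{\pm i\phi_j}$. The product $1/((1-x\sigma)(1-y\sigma))$ has the coefficients $(x^{k+1}-y^{k+1})/(x-y)$. The sum of their moduli is at most $\min\{\epsilon^{-2},2/(\epsilon|x-y|)\}$.

The $2J$ points $x$ are equally spaced in angle. On either side of $y$, number them $l=0,\dots,J-1$ by increasing angular distance $\phi$ from $y$. Then $\phi\geq l\pi/J$, and so $|x-y|\geq2\rho\sin(\phi/2)\geq l/J$. Hence
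\begin{align*}
 \gwc\leq\frac1{\epsilon^2}+\frac{2J}\epsilon\sum_{l=1}^{J-1}\frac1l\leq\frac2{\epsilon^2}.
\end{align*}

\emph{Lower bound on $\gq$.} The system
\begin{align*}
 \Delta^j=\frac{\cos\phi_j-\kappa\zeta}{1-\kappa\zeta\cos\phi_j}
\end{align*}
lies in $\Dset$ and gives $\Delta^j\star G=gh^j$. Let $I_j=\{jm,\dots,jm+m-1\}$ and $b_j=\sum_{k\in I_j}|(gh^j)_k|$. As $m\to\infty$, $b_j$ tends to $\|h^jh^j\|_\pp$. At $\sigma=e^{i\phi_j}$, the real part of $h^j$ exceeds $1/(2(1-\rho))>1/(4\epsilon)$. So we can fix $m$ such that $b_j\geq1/(16\epsilon^2)$ for all $j$.

Suppose that \eqref{eq:quad} holds. Then $\sum_{k\in I_j}\mu_k\leq\gamma/J$ for some $j$. Take $\Delta=\Delta^j$ and $t\geq(J+1)m$. Let $w_{t-k}$ be the sign of $(gh^j)_k$ for $k\in I_j$, and zero otherwise. Then \eqref{eq:quad} gives $b_j^2\leq\gamma^2/J$. Hence $\gq\geq\sqrt J/(16\epsilon^2)$, which proves the first inequality. The second follows from $1+\ln J\leq\ln(1/\epsilon)$.
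\end{proof}

For these plants, $c\leq46/\sqrt\epsilon$. The exponent $\frac12$ in \eqref{eq:c} is therefore optimal for certificates of the form \eqref{eq:quad}, in both $1-\kappa$ and $1-\rho$. The next result applies to arbitrary algorithms.

\begin{thm}\label{thm:hard}
Consider plants with finite impulse response.
\begin{itemize}
\item[(a)] For every $c_0\in[1,\sqrt{\pi/2})$ there is $\rho\in(0,1)$ such that approximating $\gwc$ within the factor $c_0$ is NP-hard, even under Assumption~\ref{ass} with $\kappa=0$.
\item[(b)] Fix $\rho\in(0,1)$ and assume the exponential time hypothesis. If $z$ may be a vector measured in the Euclidean norm, then no polynomial-time algorithm approximates the robust peak-to-peak gain within a constant factor. The same holds for scalar $z$ and two independent full LTI blocks of $\|\cdot\|_\rho$-norm at most one.
\end{itemize}
\end{thm}
\begin{proof}
Let $w$ be scalar, $q=w$, and $z_t=\sum_{k=1}^mA_kp_{t-k}$. Put
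\begin{align*}
 \nu=\max_{\|u\|=\|v\|=1}\textstyle\sum_k|u^\top A_kv| .
\end{align*}
Every $\Delta\in\Dset$ is a column, so $\sum_l\rho^{-l}\|\Delta_l\|^2\leq1$ and $\sum_l\|\Delta_l\|\leq(1-\rho)^{-1/2}$. Since constant unit vectors lie in $\Dset$, the robust gain lies between $\nu$ and $\nu/\sqrt{1-\rho}$. If $z$ is fed through a second, row-shaped block, then the robust gain to the resulting scalar output lies between $\nu$ and $\nu/(1-\rho)$.

For (a), let the $A_k$ be the rows of a matrix $A$. Then $\nu^2=\max_{x\in\{\pm1\}^m}x^\top AA^\top x$. Approximating this number within any constant factor below $\pi/2$ is NP-hard \citep{Briet2017}. It remains to choose $\rho$ small.

For (b), let $B$ be a matrix with rows $b_i^\top$. Let $s^1,\dots,s^m$ be a polynomial-size list of sign vectors on which the uniform distribution has four-wise independent unbiased coordinates \citep{Alon1986}. By H\"older's inequality and the fourth moment, the mean of $|x^\top s^k|$ lies between $\|x\|/\sqrt3$ and $\|x\|$ for every $x$. Set $A_k=\frac1m\sum_is^k_ib_ib_i^\top$. Then $\nu$ is within the factor $\sqrt3$ of
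\begin{align*}
 \max_{\|u\|=\|v\|=1}\Big(\sum_i(b_i^\top u)^2(b_i^\top v)^2\Big)^{1/2}=\max_{\|v\|=1}\|Bv\|_4^2 .
\end{align*}
Under the exponential time hypothesis, this number has no polynomial-time constant-factor approximation \citep[Theorems~2.5 and~9.4]{Barak2012}.
\end{proof}

\section{Examples}\label{sec:exmp}
The two examples isolate the two features of the SDP: the free weights $\mu_k$ and the pair of IQCs \eqref{eq:twosided}. In both, $\rho$ is fixed, $w$ is scalar, and $q=w$, so that $\kappa=0$. The first inequality in \eqref{eq:fluct} then implies $\sum_l\rho^{-l}\sum_{j\geq0}\|\hat P^j_l\|^2\leq1$, and hence
\begin{align}\label{eq:exmp}
 \sum_{l\geq0}\Big(\sum_{j\geq0}\|\hat P^j_l\|^2\Big)^{1/2}\leq\frac1{\sqrt{1-\rho}} .
\end{align}

\begin{exmp}
Let $n_p=1$ and $z_t=p_{t-m}$ with $m\geq1$. By \eqref{eq:dual} and \eqref{eq:exmp}, $\gamma_N\leq1/\sqrt{1-\rho}$ for all $m$. The tests of \cite{Schwenkel2022,Schwenkel2025a} give \eqref{eq:quad} with $\mu_1\geq\dots\geq\mu_m$. For $\Delta=1$, this forces $1\leq\gamma\mu_m\leq\gamma^2/m$. They therefore return at least $\sqrt m$, whichever IQC is used.
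\end{exmp}

\begin{exmp}
Let $n_p=m$ and $z_t=\sum_{i=1}^me_i^\top p_{t-i}$. By \eqref{eq:dual}, \eqref{eq:exmp}, and the triangle and Cauchy--Schwarz inequalities, $\gamma_N\leq\sqrt{m/(1-\rho)}$. The constant uncertainty with all entries $1/\sqrt m$ shows $\gwc\geq\sqrt m$.

Now take $m$ copies of the plant. Let a constant isometry send the signal $q$ of copy $i$ to channel $i$ of the signal $p$ of the first copy. The first output is $\sum_iw^i_{t-i}$, which has gain $m$. As in the proof of Theorem~\ref{thm:dom}, the existing tests with size-independent IQCs return at least $m$. This holds for all filter orders and terminal costs, and free weights $\mu_k$ would not change it.
\end{exmp}

\section{Conclusion and outlook}
We have shown that a single SDP determines the robust peak-to-peak gain up to a factor that, for fixed $\rho$, is independent of the plant. The result holds for a stable plant with a scalar output and one full LTI block, under the $\rho$-weighted small-gain condition and up to an exponentially small truncation error. It rests on using the $\rho$-hard IQCs of the loop together with those of its transpose.

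The constants in \eqref{eq:c} are worst-case values that we have not optimized, and we have not studied the SDP numerically. Our guarantee does not cover polytopic parameters or loops that are robustly stable only at a rate slower than $\sqrt\rho$. Two questions remain open: whether certificates beyond \eqref{eq:quad} achieve a factor independent of both $\kappa$ and $\rho$, and whether a similar guarantee is possible for feedback synthesis.

\end{document}
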